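\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort&compress,comma,square,numbers]{natbib}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}

\title{\sffamily\bfseries Selection of reactive Nash equilibria in repeated donation games under rare uniform mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The evolution of direct reciprocity is often studied by simulating a population in which rare, uniformly random mutants spread by pairwise imitation. We analyse the stationary distribution of this process on the full space of reactive strategies as the population size $N$ grows. Selection strength is fixed, and there is neither discounting nor a minimum error rate. We first consider donation games with finitely many actions, diminishing returns and distinct net benefits. We prove that the population spends almost all of its time near Nash equilibria that play a single action against themselves. We then determine which action is selected in the classical game with two actions. For every benefit $b$ and cost $c$ with $b>c>0$, the long-run cooperation rate tends to one. The defection rate is $N^{-\chi+o(1)}$, where $\chi>0$ is given by the leading eigenvalues of two explicit integral operators. Hence the need for a large benefit-to-cost ratio, familiar from simulations, disappears in the limit.\\

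\noindent\textbf{keywords:} direct reciprocity, reactive strategies, equilibrium selection, Imhof--Nowak process

\section{Introduction}

Repeated games have many equilibria. Some sustain cooperation and others do not, so a theory of direct reciprocity has to explain which of them a population adopts. A standard tool for this purpose is the process of Imhof and Nowak~\cite{IN}. A homogeneous population is challenged by one random mutant at a time, and each mutant either disappears or replaces the resident. The prediction of the model is the long-run distribution of residents.

On a continuous strategy space, this distribution is usually obtained by simulation. For reactive strategies in the donation game, simulations find substantial cooperation only if the benefit is several times the cost~\cite{IN,Baek}. Higher levels have been observed after changing the process, by making mutations frequent~\cite{THN}, or by combining frequent mutations with richer strategies and a bias towards the boundary of the strategy space~\cite{Nowak26}.

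Rigorous results for large populations mostly concern finitely many strategies~\cite{FI06,FI08}. Among unconditional cooperation, unconditional defection and Tit-for-Tat, the population can spend most of its time at Tit-for-Tat~\cite{IFN}. Tkadlec \emph{et al.}~\cite{THN} prove that the cooperation rate tends to zero or to one for certain sets of two or three strategies. For continuous spaces there are weak-selection expansions~\cite{Baek}, as well as approximations based on the volumes of evolutionarily robust strategies~\cite{SP}. We are not aware of a result that determines the large-population limit on the full reactive space. One obstacle is that equilibria have measure zero, so the population never adopts one exactly. What matters is how close it gets.

Lesigang, Hilbe and Glynatsi~\cite{LHG} recently classified the symmetric reactive Nash equilibria of additive games by the set $S$ of actions used in self-play. In simulations of a game with three actions, only classes with $|S|=1$ were common. Equalizers were rare, although they have as many degrees of freedom. The authors attribute the abundance of a class to two factors, the ease of generating it and its resistance to mutants.

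In this paper we turn these observations into limit theorems for rare, uniformly distributed mutants. Our first theorem covers donation games with any finite number of actions, provided that returns are diminishing and net benefits are distinct. As the population grows, the stationary distribution concentrates near the equilibria with $|S|=1$.

Our second theorem decides between these classes in the classical two-action game. Cooperation is selected whenever $b>c>0$, and we find the exact power of the population size at which defection disappears. Both factors of Ref.~\cite{LHG} enter the exponent. The first, however, is not the volume of a class. The population approaches an equilibrium through a long run of successive fixations, and the likelihood of such a run is governed by an eigenvalue problem.

\section{Model}

\subsection{Game setup}

Two players interact for infinitely many rounds, without discounting. The action set is $A=\{1,\dots,m\}$ with $m\ge2$. Action $i$ costs the acting player $c_i$ and gives the opponent $b_i$. We regard $b$, $c$ and the net benefit $w=b-c$ as column vectors, and distributions over actions as row vectors. We assume throughout:
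\begin{enumerate}
\item[(A1)] $c_1<\dots<c_m$ and $b_1<\dots<b_m$;
\item[(A2)] the slopes $(b_{i+1}-b_i)/(c_{i+1}-c_i)$ are non-increasing in $i$;
\item[(A3)] $w_1,\dots,w_m$ are pairwise distinct.
\end{enumerate}
The classical donation game satisfies these assumptions. So do all three-action games simulated in Ref.~\cite{LHG}, except for the one parameter value at which two net benefits coincide.

A \emph{reactive strategy} is a stochastic $m\times m$ matrix $P$. The entry $P_{ij}$ is the probability of playing $j$ after the opponent played $i$. We write $dP$ for the uniform probability measure on these matrices, and we measure distances in the maximum row sum norm.

\subsection{Calculation of payoffs}

Consider a resident $P$ and a mutant $Q$. Let $v$ and $z$ be their action frequencies in self-play. When they meet each other, let $x$ be the frequencies of the mutant and $y$ those of the resident. Then
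\[
v=vP,\qquad z=zQ,\qquad y=xP,\qquad x=yQ.
\]
These equations have unique solutions if $P$ and $Q$ each have a positive column. Put $f=Pb-c$, so that $f_i$ is the payoff of always playing $i$ against $P$. As in Ref.~\cite{LHG}, the long-term payoffs are
\[
\pi(Q,P)=xf,\quad \pi(P,P)=vf=vw,\quad \pi(P,Q)=xb-yc,\quad \pi(Q,Q)=zw.
\]
The mutant's advantage is $\alpha=\pi(Q,P)-\pi(P,P)$ when it is rare and $\gamma=\pi(Q,Q)-\pi(P,Q)$ when it is common. With $\sigma=\alpha+\gamma$, we have
\begin{equation}\label{eq:ags}
\alpha=(x-v)f,\qquad \gamma=(z-x)w+(y-x)c,\qquad \sigma=2\alpha+(z+v-x-y)w.
\end{equation}
The \emph{Nash gap} of $P$ is $G(P)=\max_if_i-vf$. Every mutant has $\alpha\le G(P)$. By the characterisation in Ref.~\cite{LHG}, the $\{k\}$-supporting Nash equilibria are the strategies in
\[
\mathcal E_k=\{P:\ P_{kk}=1\text{ and }f_j\le w_k\text{ for all }j\},
\]
taken with first move $k$. Some of these sets may be empty.

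\subsection{Evolutionary process}

We use the process of Ref.~\cite{IN} with pairwise comparison~\cite{TNP}, as in Ref.~\cite{LHG}. The population has size $N$, and the selection strength $\beta>0$ is fixed. In each step a mutant $Q$ is drawn from $dQ$. It replaces the resident $P$ with probability
\begin{equation}\label{eq:phi}
\phi(P,Q)=\Bigg(\sum_{i=0}^{N-1}\exp\Big(-\beta\sum_{j=1}^i\Delta_j\Big)\Bigg)^{-1}.
\end{equation}
Here $\Delta_j$ is the payoff difference when there are $j$ mutants,
\[
\Delta_j=\frac{(j-1)\pi(Q,Q)+(N-j)\pi(Q,P)-j\pi(P,Q)-(N-j-1)\pi(P,P)}{N-1}.
\]
Almost every mutant is a positive matrix, so we take the positive matrices as the state space. For fixed $N$ the function $\phi$ is bounded away from zero. The process therefore has a unique stationary distribution $\mu_N$, which gives the long-run share of time spent in each set of strategies. Let $\lambda(P)=\int\phi(P,Q)\,dQ$ be the rate at which $P$ is replaced. Stationarity implies that $\mu_N$ has a density, and that
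\begin{equation}\label{eq:balance}
\mu_N(Q)\lambda(Q)=\int\mu_N(P)\phi(P,Q)\,dP .
\end{equation}

In the following, $N$ is sufficiently large. The letter $K$ denotes positive constants that depend only on the game, on $\beta$ and on parameters declared to be fixed. We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ if also $Y\lesssim X$. Further, $X_+=\max\{X,0\}$, and $\unit_k$ is the $k$th unit row vector.

\section{Results}

\subsection{Selection of single-action equilibria}

\begin{Theo}\label{thm:single}
Assume (A1)--(A3). There is $\zeta>0$, depending only on $m$, such that for every fixed $\eta>0$,
\[
\mu_N\big\{P:\ v_k\ge1-\eta\text{ and }\operatorname{dist}(P,\mathcal E_k)\le\eta\text{ for some }k\big\}\ \ge\ 1-KN^{-\zeta}.
\]
\end{Theo}

\noindent
Thus imitation leads to Nash equilibria, and it also discriminates among them. Equilibria that use two or more actions with non-vanishing frequency occupy a vanishing share of time, whatever the dimension of their class.\\

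\noindent\textit{Proof.}
We need two lemmas, which are proved in the \textbf{Appendix}. The first rests on the fact that a resident with a positive Nash gap is at most two fixations away from a long-lived resident.

\begin{Lemma}\label{lem:gap}
There are $n,\zeta_0>0$, depending only on $m$, such that $\lambda(P)\gtrsim G(P)^n$ for all $P$, and $\int G\,d\mu_N\lesssim N^{-\zeta_0}$.
\end{Lemma}

The second compares generation with robustness. A strategy that mixes several actions can be very hard to invade, but it is then correspondingly hard to sample.

\begin{Lemma}\label{lem:mixed}
Fix $\eta>0$ and let $\mathcal M_\eta=\{P:\max_iv_i\le1-\eta\}$. Then $\int_{\mathcal M_\eta}\lambda(P)^{-1}dP\lesssim(\log N)^{m+1}$.
\end{Lemma}

By Lemma~\ref{lem:fix}(c), $\phi(P,Q)\lesssim G(P)+N^{-1/2}$. We may assume $\zeta_0\le1/2$. Then~\eqref{eq:balance} and Lemma~\ref{lem:gap} give $\mu_N(Q)\lesssim N^{-\zeta_0}/\lambda(Q)$. For every fixed $\eta'>0$, Lemma~\ref{lem:mixed} and Markov's inequality now show that
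\[
\mu_N\big(\mathcal M_{\eta'}\cup\{G\ge\eta'\}\big)\lesssim N^{-\zeta_0}(\log N)^{m+1}.
\]
If $G\to0$ and $v\to\unit_k$ along a sequence of strategies, then each of its limit points lies in $\mathcal E_k$. By compactness, we can therefore choose $\eta'$ so that all strategies outside the above union lie in the set described in the theorem. Take $\zeta=\zeta_0/2$.\qed

\subsection{Selection of cooperation in the two-action donation game}

We now let the actions be defection $D$, with no cost and no benefit, and cooperation $C$, with cost $c>0$ and benefit $b>c$. After rescaling $\beta$, the benefit is $1$ and the cost is $\kappa=c/b\in(0,1)$. A strategy cooperates with probability $p$ after $C$ and with probability $q$ after $D$. Following Nowak and Sigmund~\cite{NS}, we describe it by its responsiveness $r=p-q$ and its cooperation rate in self-play $s=q/(1-r)$. Primes refer to the mutant. Solving for $x$ and $y$ gives
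\begin{equation}\label{eq:two}
\alpha=(r-\kappa)\frac{(1-r')(s'-s)}{1-rr'},\qquad
\gamma=(r'-\kappa)\frac{(1-r)(s'-s)}{1-rr'}.
\end{equation}
Hence $\sigma$ has the sign of $(s'-s)\big(h(r)+h(r')\big)$, where $h(r)=(r-\kappa)/(1-r)$ is increasing. We set $h(1)=\infty$.

The $\{C\}$-supporting equilibria have $p=1$ and $r\in J_C=[\kappa,1]$. The $\{D\}$-supporting equilibria have $q=0$ and $r\in J_D=[0,\kappa]$. For $a\in\{C,D\}$, $r\in J_a$ and $t\in(0,1)$, define
\[
k_a(r,t)=\frac1{Z_a(r)}\,\frac{(1-t)^2}{1-rt}\,\one\big\{\pm\big(h(r)+h(t)\big)\ge0\big\}.
\]
The sign is $+$ for $C$ and $-$ for $D$, and $Z_a(r)$ is chosen so that $k_a(r,\cdot)$ is a probability density. Let $\rho_a$ be the spectral radius of the operator
\[
(\mathcal L_ag)(r)=\int_{J_a}k_a(r,t)g(t)\,dt
\]
on the continuous functions on $J_a$. Its kernel extends continuously to $J_a\times J_a$, so $\mathcal L_a$ is compact. It also maps non-zero non-negative functions to strictly positive ones. By the Krein--Rutman theorem~\cite{KR}, the spectral radius of such an operator is a positive eigenvalue with a strictly positive eigenfunction $g_a$. Finally, put
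\begin{equation}\label{eq:chi}
\chi_C=\frac{1+\sqrt{1+8\rho_C}}2,\qquad \chi_D=\frac34\cdot\frac{1+\sqrt{1+8\rho_D}}2 .
\end{equation}
These numbers depend only on $c/b$.

\begin{Theo}\label{thm:coop}
Consider the two-action donation game with any $b>c>0$ and any fixed $\beta>0$. Then $1.2<\chi_D<1.5$ and $1.508<\chi_C<2$. As $N\to\infty$:
\begin{enumerate}
\item The long-run cooperation rate tends to one, with
\[
1-\int s\,d\mu_N=N^{-(\chi_C-\chi_D)+o(1)}.
\]
\item For fixed $\eta\in(0,1/2)$, we have $\mu_N(\eta\le s\le1-\eta)=N^{-\chi_C+o(1)}$.
\item The share of mutants that reach fixation is $\Lambda_N:=\int\lambda\,d\mu_N=N^{-\chi_C+o(1)}$.
\end{enumerate}
\end{Theo}

\noindent
Together with Theorem~\ref{thm:single}, this shows that $\mu_N$ concentrates near the partner strategies, for which $p=1$ and $q\le1-c/b$.\\

\noindent\textit{Proof.}
The bounds on the exponents follow from Proposition~\ref{prop:rho} below. For the other claims we use three lemmas, which are proved in the \textbf{Appendix}. We say that $P$ \emph{favours} $C$ if $r\ge\kappa$, and that it favours $D$ if $r\le\kappa$. Let
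\[
u_C=1-s,\qquad u_D=s,\qquad \eps_C=N^{-1},\qquad \eps_D=N^{-3/4},\qquad \bar u_a=u_a+\eps_a .
\]
We drop the index $a$ when it is clear. Further, let $d=|r-\kappa|$ and $\psi(t)=d\,t+\sqrt{t/N}+1/N$. If $P$ favours $a$, then $G(P)=d\,u_a$.

First, we determine how long residents last. At distance $u$ from a strict equilibrium, the lifetime is of order $u^{-2}$ until $u$ reaches $\eps_a$. This point comes earlier for defectors, because mutants close to Tit-for-Tat can replace them.

\begin{Lemma}\label{lem:rates}
Let $a\in\{C,D\}$ and fix $\eta>0$.
\begin{enumerate}
\item If $u\le3/4$, then $\lambda(P)\gtrsim\bar u\,\psi(\bar u)$. In particular, $\lambda(P)\gtrsim\bar u^2(d+1/N)$ and $\lambda(P)\gtrsim\bar u/N$.
\item If $P$ favours $a$, $d\ge\eta$ and $u\le1/4$, then mutants with $u'>u$ contribute at most $K\eps_a^2$ to $\lambda(P)$, and $\lambda(P)\lesssim\bar u^2$.
\end{enumerate}
\end{Lemma}

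Second, we consider the \emph{jump chain} $P_0,P_1,\dots$ of successive distinct residents. Its transition density is $\phi(P,Q)/\lambda(P)$, and its stationary distribution is $\nu_N=\lambda\mu_N/\Lambda_N$. Under $\Prob_P$ the chain starts at $P$, and primes refer to $P_1$. Let $J_a^0$ be the closed middle third of $J_a$.

\begin{Lemma}\label{lem:jumps}
Let $a\in\{C,D\}$. The following hold uniformly in $P$ and $N$.
\begin{enumerate}
\item $\Prob_P(u'\le t)\lesssim t/\bar u$ for all $t>0$. If $u\le3/4$, the density of $P_1$ is at most $K(1+u'/\bar u)/\bar u$.
\item The density of $r'$ is bounded on $[\kappa/2,(1+\kappa)/2]$.
\item There is a constant $G_0>0$ such that $P_1$ or $P_2$ lies in $\{G\ge G_0\}$ with probability at least $1/K$. Moreover, $\nu_N(t_1\le u\le t_2,\ r\in J_a^0)\gtrsim1$ for fixed $0<t_1<t_2\le1/2$.
\item Suppose $u\to0$, $u/\eps_a\to\infty$ and $r\to r_*\in J_a\setminus\{\kappa\}$. Then $(u'/u,\,r')$ converges in total variation to the law with density $2(1-U)\,k_a(r_*,t)$ for $(U,t)\in(0,1)^2$.
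\end{enumerate}
\end{Lemma}

Near an equilibrium, each fixation therefore multiplies the distance by a random factor $U$, with
\[
M(\theta):=\E\,U^{-\theta}=\frac2{(1-\theta)(2-\theta)}\qquad(0\le\theta<1).
\]
This continues for as long as the new resident favours $a$. As for other multiplicative processes~\cite{Kesten}, a moment equation determines how far such a run goes. Let $\theta_a\in(0,1)$ solve $\rho_aM(\theta_a)=1$. By~\eqref{eq:chi}, $\eps_a^{\theta_a-2}=N^{\chi_a}$.

\begin{Lemma}\label{lem:depth}
Let $a\in\{C,D\}$ and fix $\theta\in(0,1)$.
\begin{enumerate}
\item If $\theta<\theta_a$, then $\nu_N(u\le t)\lesssim t^\theta$ for all $t\ge\eps_a$.
\item If $\theta>\theta_a$, there are constants $\eta,L>0$ with $\nu_N(u\le L\eps_a,\ r\in J_a,\ d\ge\eta)\gtrsim\eps_a^\theta/\log N$.
\end{enumerate}
\end{Lemma}

We now combine the lemmas. Put $W_a=\int_{\{u_a\le1/2\}}\lambda^{-1}d\nu_N$, so that $\mu_N(u_a\le1/2)=\Lambda_NW_a$. Lemmas~\ref{lem:rates}(2) and~\ref{lem:depth}(2) give $W_a\gtrsim\eps_a^{\theta-2}/\log N$ for every $\theta\in(\theta_a,1)$.

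For an upper bound, stationarity gives $W_a=\int\E_P[\lambda(P_1)^{-1};\,u'\le1/2]\,d\nu_N(P)$. We apply Lemmas~\ref{lem:rates}(1) and~\ref{lem:jumps}(1). If $u>3/4$, the expectation is at most $K\,\E_P[N/\bar u']\lesssim N\log N$. If $u\le3/4$, it is at most
\[
K\int_{-1}^1\int_0^{1/2}\frac{1+u'/\bar u}{\bar u\,(\bar u')^2\,(d'+1/N)}\,du'\,dr'\lesssim\frac{(\log N)^2}{\bar u\,\eps_a}.
\]
For $\theta<\theta_a$, Lemma~\ref{lem:depth}(1) yields $\int\bar u^{-1}d\nu_N\lesssim\eps_a^{\theta-1}$. Hence $W_a\lesssim\eps_a^{\theta-2}(\log N)^2+N\log N$. Since $\chi_a>1$, letting $\theta\to\theta_a$ in both bounds shows that
\[
W_a=N^{\chi_a+o(1)}.
\]
Claim~3 follows from $\Lambda_N(W_C+W_D)=1$ and $\chi_C>\chi_D$.

For Claim~1, write the defection rate as $\Lambda_N\int u_C\lambda^{-1}d\nu_N$. The region $s<1/2$ contributes between $W_D/2$ and $W_D$ to the integral. The region $s\ge1/2$ contributes at most $KN$ by Lemma~\ref{lem:rates}(1), which is of smaller order.

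For Claim~2, we have $\lambda\gtrsim d+1/N$ on $\{\eta\le s\le1-\eta\}$. By Lemma~\ref{lem:jumps}(2) and stationarity, the integral of $\lambda^{-1}d\nu_N$ over this set is at most $K\log N$. By Lemma~\ref{lem:jumps}(3) and $\lambda\le1$, it is at least $1/K$. Multiplying by $\Lambda_N$ completes the proof.\qed

\subsection{Comparison of the two exponents}

Cooperators can last longer than defectors. When costs are high, however, runs towards defection are rarely interrupted, so the outcome is not obvious. By~\eqref{eq:chi}, cooperation wins if $\rho_C>3/8$ and $\rho_D<1$. We show that this is always the case.

\begin{Prop}\label{prop:rho}
For every $\kappa\in(0,1)$, we have $1/2\le\rho_D<1$ and
\[
0.384<\frac{53\ln2-27\ln3-7}{\ln2-1/2}\le\rho_C<1 .
\]
\end{Prop}

\begin{proof}
We have $\mathcal L_a1\le1$, with strict inequality for $r\ne\kappa$. Thus $\max\mathcal L_a^21<1$, and $\rho_a<1$. For $r\in J_D$ we have $h(r)\ge-\kappa$. The density $k_D(r,\cdot)$ therefore vanishes beyond $2\kappa/(1+\kappa)<2\kappa$. It is also non-increasing, so $\mathcal L_D1\ge1/2$ and $\rho_D\ge1/2$.

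For $\rho_C$, substitute $X=(1-\kappa)/(1-r)$ and $T=(1-\kappa)/(1-t)$. Then $h(r)=X-1$, and $J_C$ becomes $[1,\infty]$. Given $X$, the variable $T$ has a density proportional to
\[
\frac1{T^3(T+Y)}\quad\text{on }T\ge\max\{1-\kappa,\,2-X\},\qquad\text{where }Y=X-1+\kappa\in(0,X).
\]
We use the test function $F(X)=(2-X)_+^3$, and we define
\[
I_0(Y)=\int_1^\infty\frac{dT}{T^3(T+Y)},\qquad I_1(Y)=\int_1^2\frac{(2-T)^3\,dT}{T^3(T+Y)} .
\]
Partial fractions give $I_0(1)=\ln2-1/2$ and $I_1(1)=53\ln2-27\ln3-7$. Let $1\le X<2$. Extending the normalising integral to all $T\ge2-X$ and rescaling it, we obtain
\begin{equation}\label{eq:ratio}
\frac{(\mathcal L_CF)(X)}{F(X)}\ge\frac{I_1(Y)}{I_0\big(Y/(2-X)\big)} .
\end{equation}
It suffices to bound the right-hand side from below by $I_1(1)/I_0(1)$. Indeed, an inequality $\mathcal L_CF\ge\rho F$ can be iterated, and so it implies $\rho_C\ge\rho$.

Suppose $Y\le1$. Since $I_0$ is decreasing, the right-hand side of~\eqref{eq:ratio} is at least $I_1(Y)/I_0(Y)$. This is the mean of $F$ under the density proportional to $T^{-3}(T+Y)^{-1}$ on $[1,\infty)$. Both $F$ and the likelihood ratio $(T+1)/(T+Y)$ are non-increasing in $T$. Hence the mean is at least its value at $Y=1$.

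Suppose $1<Y<2$. Then $I_1(Y)\ge2I_1(1)/(1+Y)$, and $Y/(2-X)\ge Y/(2-Y)\ge2Y-1$. Under the density proportional to $T^{-3}(T+1)^{-1}$ on $[1,\infty)$, the mean of $T+1$ is $1/(2I_0(1))<4$. Jensen's inequality gives
\[
\frac{I_0(2Y-1)}{I_0(1)}=\E\,\frac{T+1}{T+1+2(Y-1)}\le\frac4{4+2(Y-1)}=\frac2{1+Y}.
\]
The two factors $2/(1+Y)$ cancel in~\eqref{eq:ratio}.
\end{proof}

\section{Discussion}

We have studied which reactive equilibria are adopted by a large population with rare, uniformly random mutants. In donation games satisfying (A1)--(A3), only the single-action classes of Ref.~\cite{LHG} retain weight. In the two-action game, only the cooperative class does, however small the surplus $b-c$ is.

For two actions, the proof gives a precise meaning to the two factors proposed in Ref.~\cite{LHG}. Up to a factor $N^{o(1)}$, the weight of class $a$ is the product of $\eps_a^{\theta_a}$ and $\eps_a^{-2}$. The first factor is the chance of coming within $\eps_a$ of the class, and the second is the lifetime there. Since $\theta_a<1$, the first factor is much larger than the chance $\eps_a$ of sampling such a strategy directly. The difference between $\eps_C$ and $\eps_D$ reflects the known role of Tit-for-Tat as a catalyst of cooperation~\cite{NSTF,IFN}. Proposition~\ref{prop:rho} shows that this effect always outweighs any advantage of defection in being reached.

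Our results do not conflict with simulations that find little cooperation at high costs. As $c/b\to0$, the definitions give $\rho_C\to1$ and $\rho_D\to\ln2$, so the exponent $\chi_C-\chi_D$ tends to about $0.67$. Our bound for arbitrary $c/b$ is only $0.008$, and the constants depend on the game. The limit may thus be invisible at population sizes that can be simulated. The order of limits also matters: mutations become rare first, and the population grows afterwards. Moreover, the proofs use strategies arbitrarily close to the boundary, so they do not cover a fixed positive error rate.

For three or more actions, we have not determined which single action is selected. This question remains open, as do games with punishment, which violate (A1), and strategies with longer memory.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{Theo}{0}

We begin with two auxiliary results. For a fixed pair of strategies, the asymptotics of fixation probabilities are known~\cite{AS}. We need bounds that are uniform over all pairs. Let
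\[
E(t)=\alpha\,t\Big(1-\frac tN\Big)+\sigma\frac{t^2}{2N},\qquad
\Phi(\alpha,\sigma)=\Big(\int_0^Ne^{-\beta E(t)}dt\Big)^{-1}.
\]
The function $\Phi$ is increasing in both arguments.

\begin{Lemma}\label{lem:fix}
We have $\phi\asymp\Phi(\alpha,\sigma)$. Moreover, for fixed $L\ge0$:
\begin{enumerate}
\item[(a)] If $\alpha,\sigma\ge-L/N$, then $\phi\gtrsim\alpha_++1/N$.
\item[(b)] If $\sigma>0$ and $\alpha\ge-L\sqrt{\sigma/N}$, then $\phi\gtrsim\sqrt{\sigma/N}$.
\item[(c)] $\phi\lesssim\alpha_++\sqrt{\sigma_+/N}+1/N$.
\item[(d)] If $\alpha<0$, then $\phi\lesssim\big(\sqrt{\sigma_+/N}+1/N\big)\exp\big(-\frac{N\alpha^2}{K(|\alpha|+\sigma_+)}\big)$.
\item[(e)] $\phi\lesssim(|\alpha|+|\sigma|+1/N)\,e^{\beta N\sigma/2}$.
\item[(f)] $\Phi(\tau\alpha,\tau\sigma)\ge\frac\tau4\,\Phi(\alpha,\sigma)$ for $0<\tau\le1$.
\item[(g)] If $\alpha\to0$, $N\alpha\to\infty$ and $\sigma/\alpha$ has a finite positive limit, then $\phi/\alpha\to\beta$.
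\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\Delta_j=\alpha+(\gamma-\alpha)j/N+O(1/N)$, we have $\sum_{j\le i}\Delta_j=E(i)+O(i/N)$. Also, $|E'|\le|\alpha|+|\sigma|\lesssim1$. This proves $\phi\asymp\Phi$.

For (a), use $E(t)\ge\frac12\alpha_+\min\{t,N-t\}-L$. For (b), use $E(t)\ge-L\tilde t+\tilde t^2/2$ with $\tilde t=t\sqrt{\sigma/N}$. For (c), note that $E(t)\le2$ as long as $t$ is at most the reciprocal of the stated bound. For (e), integrate near $t=N$, using $E(N)=N\sigma/2$ and the bound on $E'$.

For (d), let $t_0=N|\alpha|/(2|\alpha|+2\sigma_+)$. If $|\alpha|t_0\le1$, the claim follows from (c). Otherwise $1/t_0\lesssim\sqrt{\sigma_+/N}+1/N$. We have $E(t)\le-|\alpha|t/4$ on $[0,t_0]$, and integrating over $[t_0/2,t_0]$ gives the claim.

For (f), split $[0,N]$ at the vertex of the parabola $E$, if there is one in the interior. By symmetry, the longer piece carries at least half of $\int e^{-\beta\tau E}$, and one of its ends attains the minimum $E_0\le0$ of $E$. Measuring $t$ from that end, $E-E_0$ is a non-decreasing function $F(t)=a_1t+a_2t^2$ with $a_1\ge0$. We have $F(\tau t/2)\le\tau F(t)$. This is clear if $a_2\ge0$, and otherwise it follows from $a_1t/2\le F(t)\le a_1t$. Integrating over the longer piece,
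\[
\frac1{\Phi(\tau\alpha,\tau\sigma)}\le2e^{-\beta E_0}\int e^{-\beta F(\tau t/2)}dt\le\frac4{\tau\,\Phi(\alpha,\sigma)} .
\]

For (g), regard $\alpha/\phi$ as a Riemann sum in the variable $\tilde t=\alpha i$. For fixed $\tilde t$, we have $E(i)+O(i/N)\to\tilde t$. Moreover, $E(i)\ge\tilde t\min\{1,\sigma/(2\alpha)\}$. Dominated convergence gives $\alpha/\phi\to\int_0^\infty e^{-\beta\tilde t}d\tilde t=1/\beta$.
\end{proof}

The second auxiliary result provides invaders for residents that use several actions. The vector $\hat f$ records the direction of selection when the resident is a limit of approximate equalizers.

\begin{Lemma}\label{lem:invader}
Restrict the game to a set $S\subseteq A$ with $|S|\ge2$. Let $P$ be a stochastic matrix on $S$ with a positive stationary distribution $v$, which need not be unique. Let $\hat f$ be a non-constant vector such that $f-\omega\hat f$ is constant for some $\omega\ge0$. Then there is a positive stochastic matrix $Q$ on $S$ with $(x-v)\hat f>0$ and $\sigma>0$.
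\end{Lemma}

\begin{proof}
Let $\xi$ be a row vector with sum zero, and let $0\le\tau<1$. For small $t>0$, put
\[
x=v+t\xi,\qquad y=xP,\qquad z=y+\frac{x-y}{1-\tau},\qquad Q=\tau I+(1-\tau)\one z .
\]
Then $Q$ is positive, $yQ=x$ and $zQ=z$. By~\eqref{eq:ags},
\[
\sigma/t=\xi\big(f-(I-P)c\big)+\frac\tau{1-\tau}\,\xi(I-P)w .
\]
Suppose the lemma fails. Taking $\tau=0$ and $\tau\to1$ shows that both linear forms in $\xi$ on the right are non-positive on the half-space $\xi\hat f>0$. They are therefore non-positive multiples of $\xi\hat f$. Write $\equiv$ for equality up to a constant vector. There are $k_1\ge0$ and $k_2\ge\omega$ with
\[
(I-P)w\equiv-k_1\hat f,\qquad(I-P)c\equiv k_2\hat f,\qquad(I-P)b\equiv(k_2-k_1)\hat f .
\]
Since $w=f+(I-P)b$, we get $w\equiv\ell\hat f$ with $\ell=\omega+k_2-k_1$. By (A3), $\ell\ne0$ and the entries of $\hat f$ are distinct.

If $k_1=0$ or $k_2=0$, then $(I-P)g$ is constant for $g=w$ or $g=c$. The constant is zero because $v(I-P)=0$. Then $\sum_{i,j}v_iP_{ij}(g_i-g_j)^2=0$, so $P=I$. This forces $k_1=k_2=\omega=0$, contradicting $\ell\neq0$. Hence $k_1,k_2>0$.

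For any vector $g$, the entry of $(I-P)g$ is non-negative where $g$ is maximal and non-positive where $g$ is minimal. For $g=c$, this gives $\hat f_{\max S}>\hat f_{\min S}$. For $g=b$, it then gives $k_2\ge k_1$, so $\ell>0$. But now $(I-P)w\equiv-(k_1/\ell)w$ contradicts the same observation for $g=w$.
\end{proof}

We can now prove the lemmas of Section~3.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We use a standard perturbation bound. If a stochastic matrix has a column with all entries at least $\delta$, it contracts row vectors with sum zero by the factor $1-\delta$ in $\ell^1$. Changing the matrix by $\epsilon$ thus changes its stationary distribution by at most $\epsilon/\delta$. If $Q$ has such a column, then so does $PQ$.

For a distribution $q$, let $Q_{k,q}$ be the strategy whose row $k$ is $\unit_k$ and whose other rows are $q$. We call it a \emph{$\delta$-trap} if $q_k\ge\delta$ and $qb-c_j\le w_k-\delta$ for all $j\ne k$. The strategy $Q_{1,\unit_1}$, which always plays the cheapest action, is a $\delta$-trap for all small $\delta$. Below, $n$ denotes exponents that depend only on $m$.

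\emph{Step 1: an invader.} Let $G=G(P)>0$, and let $k$ maximise $f_k$. We find $q$ with $q_k\gtrsim G^2$ such that $Q_{k,q}$ has $\alpha,\sigma\gtrsim G^2$ against $P$. Let $\ell>0$ be the smallest slope in (A2).

Suppose that $f_k\ge w_k-\ell G/2$, that is, $(Pb)_k\ge b_k-\ell G/2$. Apply Jensen's inequality to the concave, piecewise linear interpolation of the points $(c_i,b_i)$. It gives $(Pc)_k\ge c_k-G/2$. With $q=\unit_k$, we obtain $\alpha=G$ and $\gamma=(Pc)_k-c_k\ge-G/2$.

Suppose instead that $f_k<w_k-\ell G/2$. Then $1-P_{kk}\gtrsim G$ and $w_k-vw\ge G$. Put $x=v+t(\unit_k-v)$ and $y=xP$, where $t$ is a small constant multiple of $G$. Then $x_k-y_k=t(1-P_{kk})\gtrsim G^2$. Hence $q=(x-y_k\unit_k)/(1-y_k)$ is a distribution with $q_k\gtrsim G^2$, and $yQ_{k,q}=x$. Since $z=\unit_k$, Equation~\eqref{eq:ags} gives $\alpha=tG$ and $\sigma\ge w_k-vw-Kt\ge G/2$.

By the perturbation bound and Lemma~\ref{lem:fix}(a), $\phi(P,\cdot)\gtrsim G^2$ on a ball of radius $G^4/K$ around $Q_{k,q}$. This proves $\lambda(P)\gtrsim G^n$.

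\emph{Step 2: reaching a trap.} If $k=1$, the first case of Step~1 applies, and the invader is already a trap. Let $k\ne1$. After moving $q$ towards $\unit_1$ or $\unit_m$ within half of the above radius, we may assume that $|qb-c_1-w_k|\gtrsim G^4$. If $qb-c_1-w_k$ is negative, then $Q_{k,q}$ is a $(G^4/K)$-trap. If it is positive, the mutant $Q_{1,\unit_1}$ has $\alpha=qb-c_1-w_k$ and $\gamma=qc-c_1\ge0$ against the resident $Q_{k,q}$. The bounds $\alpha,\sigma\gtrsim G^4$ persist when both strategies are changed by $G^6/K$. In all cases, there is a $\delta$-trap with $\delta\asymp G^6$ such that
\begin{equation}\label{eq:reach}
\phi(P,R)+\int\phi(P,Q)\phi(Q,R)\,dQ\gtrsim G^n
\end{equation}
for every $R$ within distance $\delta$ of the trap.

\emph{Step 3: leaving a trap.} Let $\eps=N^{-1/3}$. Consider a $\delta$-trap $Q_{k,q}$, where $\eps/\delta^2$ is below a small constant. The strategies $R$ within $\delta/K$ of the trap that satisfy $R_{kk}\ge1-\eps$ have measure at least $\eps^{m-1}\delta^n/K$. Such a resident has $R_{jk}\ge\delta/2$ and $f_j\le f_k-\delta/2$ for $j\neq k$. Hence $1-v_k\le2\eps/\delta$ and $G(R)\lesssim\eps/\delta$.

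Mutants with $\alpha<-\eps$ have $\phi\lesssim\exp(-N^{1/3}/K)$ by Lemma~\ref{lem:fix}(d). For the other mutants, $-\eps\le\alpha\le G(R)-\delta(1-x_k)/2$, so $1-x_k\lesssim\eps/\delta^2$. Then $y_k\ge x_kR_{kk}\ge1/2$, and $y_k(1-Q_{kk})\le1-x_k$ gives $1-Q_{kk}\lesssim\eps/\delta^2$. These mutants have measure at most $K(\eps/\delta^2)^{m-1}$, and they have $\phi\lesssim\eps/\delta$ by Lemma~\ref{lem:fix}(c). Thus $\lambda(R)\lesssim(\eps/\delta^2)^m$. The integral of $1/\lambda(R)$ over these $R$ is therefore at least $\delta^n/(K\eps)$.

\emph{Step 4: conclusion.} Since $\lambda\le1$, Equation~\eqref{eq:balance} gives $\mu_N(Q)\ge\int\mu_N(P)\phi(P,Q)\,dP$. Hence the $\mu_N$-average over $P$ of the left-hand side of~\eqref{eq:reach} is at most $2\mu_N(R)\lambda(R)$. Divide by $\lambda(R)$ and integrate over $R$. Steps~2 and~3 yield
\[
\int_{\{G\ge K\eps^{1/12}\}}G^n\,d\mu_N\lesssim\eps .
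\]
We may take $n\geq1$, and so $\int G\,d\mu_N\lesssim\eps^{1/12}+\eps^{1/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Let $a$ and $a'$ index the largest and second largest entries of $v$. On $\mathcal M_\eta$ both entries are at least $\eta/m$. Put $\bar v_i=v_i+1/N$ and $V=\prod_{i,j}\min\{1,\bar v_j/\bar v_i\}$. We claim that on $\mathcal M_\eta$,
\begin{equation}\label{eq:cell}
\lambda(P)\gtrsim V\cdot\big(|f_a-f_{a'}|+1/N\big).
\end{equation}

We first show that the claim implies the lemma. Partition $\mathcal M_\eta$ according to $a$, $a'$ and the dyadic intervals containing $\bar v_1,\dots,\bar v_m$. There are at most $K(\log N)^m$ cells, and $V$ varies by a bounded factor on each. From $v=vP$ we get $P_{ij}\le\bar v_j/\bar v_i$. In the coordinates $(P_{ij})_{j\ne a}$, each cell therefore lies in a box of volume at most $KV$, in which we may let $P_{aa'}$ range over $[0,1]$. The difference $f_a-f_{a'}$ is affine in this coordinate, with slope $b_{a'}-b_a\ne0$. Integrating over it first shows that each cell contributes at most $K\log N$.

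Suppose that~\eqref{eq:cell} fails. Then there is a sequence of pairs $(P,N)$ along which the ratio of the two sides tends to zero. Necessarily $N\to\infty$. Passing to a subsequence, we may assume that $P\to P^*$ and $v\to v^*$, and that $a$, $a'$ and the signs of all $f_j-f_a$ are constant. The support $S$ of $v^*$ contains $a$ and $a'$, and it is closed under $P^*$. For $j\in S$, write $f_j-f_a=\omega\hat f_j$ with $\omega\ge0$, $\hat f_a=0$ and $\max_{j\in S}|\hat f_j|=1$. We may assume that $\omega$ and $\hat f$ converge. Apply Lemma~\ref{lem:invader} to the limits, and call the resulting matrix $Q^*$. From here on, constants may depend on the sequence.

For a small constant $\delta$, consider the mutants whose entries outside column $a$ satisfy
\begin{align*}
|Q_{ij}-Q^*_{ij}|&\le\delta &&\text{for } i,j\in S,\\
2\bar v_j\le Q_{ij}&\le3\bar v_j &&\text{for } i\in S,\ j\notin S,\ f_j\ge f_a,\\
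Q_{ij}&\le\bar v_j/2 &&\text{for } i\in S,\ j\notin S,\ f_j<f_a,\\
Q_{ij}&\le\delta\min\{1,\bar v_j/\bar v_i\} &&\text{for } i\notin S .
\end{align*}
They have measure at least $V/K$. Let $X=\max_jx_j/\bar v_j$. Then $y_i\le X\sum_l\bar v_lP_{li}\le mX\bar v_i$. For $j\notin S$, the rows outside $S$ therefore contribute at most $\delta m^2X\bar v_j$ to $x_j=\sum_iy_iQ_{ij}$. Thus $x_j/\bar v_j\le3+\delta m^2X$ for $j\notin S$, while $x_j/\bar v_j$ is bounded for $j\in S$. For small $\delta$ it follows that $X$ is bounded independently of $\delta$, and that $\delta m^2X\le1/2$. In particular, $\sum_{i\in S}y_i\to1$.

For $j\notin S$, we conclude that eventually $x_j\ge v_j$ if $f_j\ge f_a$, and $x_j\le v_j+1/N$ if $f_j<f_a$. Hence
\[
\alpha=\sum_j(x_j-v_j)(f_j-f_a)\ge\omega\sum_{j\in S}(x_j-v_j)\hat f_j-K/N .
\]
Any limit of such mutants has a positive column $a$, leaves $S$ closed, and is within $K\delta$ of $Q^*$ on $S$. The corresponding limits of $x$, $y$ and $z$ are thus those of the game restricted to $S$. By the choice of $Q^*$, for small $\delta$ both the last sum and $\sigma$ are eventually at least $1/K$, uniformly over these mutants. Lemma~\ref{lem:fix}(a) gives $\phi\gtrsim\omega+1/N\ge|f_a-f_{a'}|+1/N$. So~\eqref{eq:cell} holds along the subsequence, which is a contradiction.
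\end{proof}

The remaining proofs concern two actions. Here $dP=(1-r)\,dr\,ds$ on the region $0<s<1$, $0<1-r<1/\max\{s,1-s\}$. If $r\le-1/2$, then $s\ge1/3$, so $G\gtrsim1$, and $\lambda\gtrsim1$ by Lemma~\ref{lem:gap}. If $r>-1/2$, then $(1-r')/(1-rr')$ and $(1-r)/(1-rr')$ are at most $4$. In that case,~\eqref{eq:two} and Lemma~\ref{lem:fix}(c) give
\begin{equation}\label{eq:upper}
|\alpha|\le4d\,|s'-s|,\qquad|\sigma|\lesssim|s'-s|,\qquad\phi\lesssim\psi(|s'-s|).
\end{equation}
Against a resident that favours $a$, we use four families of mutants. The stated bounds follow from~\eqref{eq:two} and Lemma~\ref{lem:fix}(a),(b).
\begin{enumerate}
\item[(M1)] Let $u'\le2u/3$ and $r'\in J_a^0$. Then $\alpha\gtrsim d\,u$ and $\gamma\gtrsim(1-r)u$. Hence $\sigma\gtrsim u$ and $\phi\gtrsim\psi(u)$. This family has measure of order $u$.
\item[(M2)] Suppose $d\ge\eta$ for a fixed $\eta$. Let $u'\le u/4$, and let $r'$ lie on the other side of $\kappa$, with $\eta'\le d'\le2\eta'$. Here the constant $\eta'$ is so small that $r'\in(0,1)$ and $|h(r')|\le\eta/4<|h(r)|$. Then $\alpha\gtrsim u$ and $\sigma>0$, so $\phi\gtrsim u$. This family has measure of order $u$, and its members have $G\gtrsim1$.
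\item[(M3)] Suppose $a=C$ and $u<\eps_C$. All mutants with $u'\le1/N$ have $|\alpha|,|\sigma|\lesssim1/N$, so $\phi\gtrsim1/N$. Those with $0\le r'\le\kappa/2$ have measure of order $1/N$, and they have $G\gtrsim1$.
\item[(M4)] Suppose $a=D$ and $u<\eps_D$. Let $1-r'\le N^{-1/2}$ and $1/2\le s'\le3/4$. Then $|\alpha|\lesssim N^{-1/2}$ and $\sigma\gtrsim1$, so $\phi\gtrsim N^{-1/2}$. This family has measure of order $1/N$, and its members have $G\gtrsim1$.
\end{enumerate}
In particular, (M3) and (M4) contribute at least $\eps_a^2/K$ to $\lambda(P)$.

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
(1) Suppose that $P$ favours $a$. If $u\ge\eps_a$, use (M1). If $u<\eps_a$, then $\bar u\,\psi(\bar u)\lesssim\eps_a^2$, and we use (M3) or (M4). If $P$ favours the other action, its distance from that action is at least $1/4$. Then (M1) for that action gives $\lambda\gtrsim\psi(1)$.

(2) Here $r>-1/2$. Put $t=u'-u>0$ and $\omega=1-r'$. Then $\alpha\le-t\omega/K$ and $|\alpha|+|\sigma|\lesssim t$. By Lemma~\ref{lem:fix}(d),
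\begin{equation}\label{eq:uphill}
\phi\lesssim\big(\sqrt{t/N}+1/N\big)\exp(-Nt\omega^2/K).
\end{equation}
The mutants have measure $\omega\,d\omega\,dt$. Their contribution to $\lambda$ is thus at most
\[
K\int_0^1\big(\sqrt{t/N}+1/N\big)\min\{1,1/(Nt)\}\,dt\lesssim N^{-3/2}=\eps_D^2 .
\]
For $a=C$ we can do better. If $r'<\kappa$, then $\omega\ge1-\kappa$, and~\eqref{eq:uphill} integrates to at most $KN^{-2}$. If $r'\ge\kappa$, then $\gamma\le0$ because $s'<s$. Now Lemma~\ref{lem:fix}(d) gives $\phi\lesssim N^{-1}\exp(-Nt\omega/K)$, which also integrates to at most $KN^{-2}$. Finally, by~\eqref{eq:upper}, mutants with $u'\le u$ contribute at most $Ku\,\psi(u)\lesssim\bar u^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jumps}]
(1) If $r\le-1/2$, the transition density is bounded and both claims follow. Let $r>-1/2$ and $u\le3/4$. Then $\psi(|u'-u|)\le(1+u'/\bar u)\psi(\bar u)$. The density bound follows from~\eqref{eq:upper} and Lemma~\ref{lem:rates}(1). It implies the tail bound for $t\le\bar u$, and that bound is trivial for $t>\bar u$.

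Now let $u>3/4$. Take a mutant with $u'\le1/4$, and replace $u'$ by any $u''\in[1/4,1/2]$ while keeping $r'$. The result is again a strategy. By~\eqref{eq:two}, both $\alpha$ and $\sigma$ are multiplied by $(u-u'')/(u-u')\in[1/4,1]$. By Lemma~\ref{lem:fix}(f), $\phi$ decreases by at most a constant factor. Integrating over $u''$ and $r'$ shows that the density of $u'$ is bounded on $[0,1/4]$, which suffices.

(2) Let $r'\in[\kappa/2,(1+\kappa)/2]$. With $\Gamma=(1-r')(s'-s)/(1-rr')$, we have $\alpha=(r-\kappa)\Gamma$ and $\gamma=(1-r)h(r')\Gamma$. Put $\delta=(1-\kappa)/8$ and $s''=s+\delta(s'-s)$. Take any $r''\in[(1+\kappa)/2,(3+\kappa)/4]$ if $s'>s$, and any $r''\in[0,\kappa/2]$ if $s'<s$. For $0\le t\le(3+\kappa)/4$, the ratio $(1-t)/(1-rt)$ lies in $[\delta,1]$. The mutant $(r'',s'')$ therefore has $\Gamma''=\tau\Gamma$ for some $\tau\in[\delta^2,1]$. Since $h$ is increasing, $\alpha''=\tau\alpha$ and $\sigma''\ge\tau\sigma$. Lemma~\ref{lem:fix}(f) and the monotonicity of $\Phi$ give $\phi''\gtrsim\phi$. Integrating over $s'$ and $r''$, we obtain $\int\phi\,ds'\lesssim\lambda(P)$, as required.

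(3) By (2), we can fix $\eta$ so that $P_1$ has $d\ge\eta$ with probability at least $1/2$. Consider such a $P_1$, and measure $u$ from the action that it favours. If $u>1/4$, then $G(P_1)\ge\eta/4$. Otherwise $\lambda(P_1)\lesssim\bar u^2$ by Lemma~\ref{lem:rates}(2). One of (M2), (M3) and (M4) contributes at least $\bar u^2/K$ to this rate, and its members have $G\gtrsim1$. This proves the first claim, and stationarity gives $\nu_N(G\ge G_0)\gtrsim1$.

If $G\ge G_0$, then both $d$ and the distance from the favoured action are at least $1/K$. One or two jumps of type (M2) lead to a resident that favours the prescribed action $a$ and has $u\ge3/4$ and $d\gtrsim1$. A jump of type (M1) then leads to the set $\{t_1\le u\le t_2,\ r\in J_a^0\}$. Since $\lambda\le1$, each of these jumps has probability at least $1/K$. Stationarity gives the second claim.

(4) Fix $U=u'/u\in(0,1)$ and $r'=t\in(0,1)$ with $h(r_*)+h(t)\ne0$. By~\eqref{eq:two},
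\[
\frac\alpha u\to|r_*-\kappa|\,\frac{(1-U)(1-t)}{1-r_*t}.
\]
The ratio $\sigma/u$ has a non-zero limit, which is positive exactly when $k_a(r_*,t)>0$. In that case $\phi/\alpha\to\beta$ by Lemma~\ref{lem:fix}(g). Otherwise $\phi/u\to0$ by Lemma~\ref{lem:fix}(e), because $Nu\to\infty$. For all mutants with $u'\le u$, the ratio $\phi/u$ is bounded by~\eqref{eq:upper}, and the measure is $u(1-t)\,dU\,dt$. Among them, those with $r'<0$ have $r'\ge-2u$, so they contribute $O(u^3)$ to $\lambda$. Mutants with $u'>u$ contribute $O(\eps_a^2)=o(u^2)$ by Lemma~\ref{lem:rates}(2). The claim follows by dominated convergence and normalisation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Scale the eigenfunction $g=g_a$ so that $\min g=1$, and extend it continuously by constants outside $J_a$. Write $U=u'/u$. By Lemma~\ref{lem:jumps}(1), $\Prob_P(U\le\tau)\lesssim\tau$. Thus the variables $U^{-\theta}$ are uniformly integrable over all $P$ and $N$, and their means are bounded by a constant $K_0\ge1$.

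(1) Put $\delta=(1-\rho_aM(\theta))/4>0$ and $H=4K_0\max g$. By uniform integrability and Lemma~\ref{lem:jumps}(2), we can fix $\eta<G_0$ so that
\begin{equation}\label{eq:degenerate}
H\,\E_P[U^{-\theta};\,d'<\eta]\le\delta\qquad\text{for all }P .
\end{equation}
By Lemma~\ref{lem:jumps}(4), uniform integrability and compactness, we can then fix $L>\max\{4,2/G_0\}$ so that
\begin{equation}\label{eq:regular}
\E_P[U^{-\theta}g(r');\,P_1\text{ favours }a]\le\big(\rho_aM(\theta)+\delta\big)g(r)
\end{equation}
whenever $P$ favours $a$, $d\ge\eta$ and $L\eps_a\le u\le1/L$. It suffices to prove the claim for $L\eps_a\le t\le1/L$.

Call $P$ \emph{deep} if $u\le1/L$ and, in addition, $P$ favours $a$ or has $d<\eta$. Let $\mathcal R$ be the set of strategies that are not deep. Deep strategies have $G<G_0$. By Lemma~\ref{lem:jumps}(3), the first time $T\ge1$ at which the jump chain is in $\mathcal R$ has bounded mean, uniformly over all starting points. A strategy in $\mathcal R$ has $u>1/L$ or $G\ge\eta/2$. By Lemma~\ref{lem:jumps}(1) or Lemma~\ref{lem:gap}, respectively,
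\begin{equation}\label{eq:entry}
\Prob_P(u'\le\tau)\lesssim\tau\qquad\text{for }P\in\mathcal R\text{ and }\tau>0 .
\end{equation}

For deep $P$ with $u>t$, define $\Psi(P)=u^{-\theta}g(r)$ if $d\ge\eta$, and $\Psi(P)=Hu^{-\theta}$ if $d<\eta$. Put $\Psi=0$ elsewhere. Whenever $\Psi(P)>0$, we have
\[
\E_P\Psi(P_1)\le(1-2\delta)\Psi(P).
\]
For $d\ge\eta$, this follows by adding~\eqref{eq:degenerate} and~\eqref{eq:regular}. For $d<\eta$, the left-hand side is at most $(K_0\max g+\delta)u^{-\theta}\le\Psi(P)/2$.

Start the chain at $P\in\mathcal R$, and let $T_0\le T$ be the first $j\ge1$ with $\Psi(P_j)=0$. By~\eqref{eq:entry}, $\E_P\Psi(P_1)\lesssim1$, and so $\E_P\sum_{1\le j<T_0}\Psi(P_j)\lesssim1$. From a state with $\Psi>0$, the probability of a jump to $\{u\le t\}$ is at most $Kt/u\le Kt^\theta\Psi$. Together with~\eqref{eq:entry}, this shows that $u(P_{T_0})\le t$ has probability at most $Kt^\theta$. If this event fails, then $T=T_0$ and the set $\{u\le t\}$ is not visited at times $1,\dots,T$. If it occurs, the remaining time until $T$ has bounded mean. The return-time representation of a stationary distribution~\cite[Theorem~10.0.1]{MT} now gives
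\[
\nu_N(u\le t)=\int_{\mathcal R}\E_P\sum_{j=1}^{T}\one\{u(P_j)\le t\}\,d\nu_N(P)\lesssim t^\theta .
\]

(2) Now $\rho_aM(\theta)>1$. Call a jump \emph{good} if $\eta\le U\le1-\eta$, $r'\in J_a$ and $d'\ge\eta$. Fix $\eta$ so small that $d\ge\eta$ on $J_a^0$, and that under the limit law of Lemma~\ref{lem:jumps}(4),
\[
\E[U^{-\theta}g(r');\text{ good}]\ge(1+\eta)g(r_*)\qquad\text{for all }r_*\in J_a .
\]
This is possible because $k_a$ is bounded. By Lemma~\ref{lem:jumps}(4) and compactness, we can fix $L\ge4$ so that $\E_P[U^{-\theta}g(r');\text{ good}]\ge g(r)$ whenever $r\in J_a$, $d\ge\eta$ and $L\eps_a\le u\le1/L$.

Start the chain in $\mathcal B=\{1/(2L)\le u\le1/L,\ r\in J_a^0\}$. Kill it at the first jump that is not good, and stop it once $u\le L\eps_a$. One of these happens within $n_0\lesssim\log N$ jumps. The process $u^{-\theta}g(r)$, set to zero after killing, is a submartingale. Its initial value is at least $1$, and its value on stopping is at most $(\eta L\eps_a)^{-\theta}\max g$. Hence, with probability at least $\eps_a^\theta/K$, the chain reaches the set $\mathcal T=\{u\le L\eps_a,\ r\in J_a,\ d\ge\eta\}$ within $n_0$ jumps. By stationarity, $n_0\,\nu_N(\mathcal T)\gtrsim\nu_N(\mathcal B)\,\eps_a^\theta$. Lemma~\ref{lem:jumps}(3) gives $\nu_N(\mathcal B)\gtrsim1$, which completes the proof.
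\end{proof}

\end{document}
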